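\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\semi}{\mathrm{sc}}
\newcommand{\pf}[1]{\langle f,\,#1\rangle}

\begin{document}

\title{On the semi-circle law for graphs of large fixed maximum degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of McKay, the eigenvalues of a large random $d$-regular graph follow Kesten's measure, which approaches Wigner's semi-circle only as $d\to\infty$. Goldmakher, Khoury, Miller and Ninsuwan asked which edge weights would give the semi-circle at fixed $d$. We show that no weights are needed if the graphs may be irregular and contain short cycles. For every sufficiently large $d$, there are connected simple graphs of maximum degree at most $d$ whose adjacency spectral measures converge to exactly the semi-circle on $[-2\sqrt{d-1},2\sqrt{d-1}]$. This limit can also be reached by adding to a random $d$-regular graph new components that hold a proportion $3/d+O(1/d^2)$ of the vertices, and the constant $3$ is optimal. The existence statements extend to every even density on the same interval that is close enough to the semi-circle in the H\"older norm of exponent $1/2$. The proof is by convex duality and does not give the graphs explicitly.
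\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The spectral measure of a graph records how many closed walks of each length it contains. For sparse graphs one usually starts from a model and computes the limit of these measures. We are concerned with the opposite direction: given a measure, are there graphs of bounded degree that produce it? We answer this for Wigner's semi-circle, when its variance is a large integer.

The semi-circle is normally a feature of growing degree. Random $d$-regular graphs obey it when $d\to\infty$ \cite{DP,TVW} (see \cite{MP} for weighted graphs), but for fixed $d$ McKay \cite{McK} found a different limit. Goldmakher, Khoury, Miller and Ninsuwan \cite{GKMN} tried to remove the discrepancy by placing independent, identically distributed weights on the edges. Their motivating question was which weights make the limit a semi-circle. They found that semi-circular weights give the correct first seven moments and the wrong eighth. We begin with some notation.

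\begin{itemize}
\item $\bA_G$, $\nu_M$, $\nu_G$: The adjacency matrix of $G$ is $\bA_G$. For a real symmetric matrix $M$, $\nu_M$ is the uniform probability measure on its eigenvalues, and $\nu_G=\nu_{\bA_G}$. Graphs are finite and simple unless we say otherwise.

\item $\pf{\nu}$: The integral of $f$ against $\nu$. We identify a density with its measure, and limits of measures are weak limits.

\item $[g]$, $\|g\|$, $\|g\|_{C^r}$: For $g:\R\to\R$ we set
\[
[g]=\sup_{x\ne x'}\frac{|g(x)-g(x')|}{|x-x'|^{1/2}},\qquad
\|g\|=\max(\sup|g|,[g]),\qquad
\|g\|_{C^r}=\max_{j\le r}\sup|g^{(j)}|.
\]

\item $q$, $R$, $\semi_q$: We write $q=d-1$ and $R=2\sqrt q$. The semi-circular density of variance $q$ is $\semi_q(x)=\frac1{2\pi q}\sqrt{(4q-x^2)_+}$. Its support is $[-R,R]$.
\end{itemize}

\medskip
We use the following classical result throughout.

\begin{thm}[McKay \cite{McK}]\label{thm:mckay}
Fix $m\ge2$. Let $G_n$ be $(m+1)$-regular graphs with $|G_n|\to\infty$ and $o(|G_n|)$ cycles of each fixed length. Then $\nu_{G_n}$ converges to Kesten's measure
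\[
\kappa_m(x)\ =\ \frac{(m+1)\sqrt{(4m-x^2)_+}}{2\pi((m+1)^2-x^2)}.
\]
For uniformly random $(m+1)$-regular graphs this convergence holds in probability.
\end{thm}

The question of \cite{GKMN} has two easy extremes. With independent, identically distributed weights having finite moments, the semi-circle never occurs (Lemma \ref{lem:obstructions}). With unrestricted real weights it occurs trivially: put semi-circular weights on a perfect matching and zero elsewhere. We allow only the weights $0$ and $1$, which amounts to asking for unweighted graphs.

There are several reasons to doubt that such graphs exist. Counting closed walks shows that the moments of any $\nu_G$ satisfy $m_4\ge2m_2^2-m_2$. Thus no large dilate of a law with $m_4<2m_2^2$, such as the uniform law, can occur, and the semi-circle lies exactly on the borderline. No Cayley graph has a semi-circular spectral measure (Lemma \ref{lem:obstructions}). Finally, Ab\'ert, Glasner and Vir\'ag \cite{AGV} proved that $\kappa_q$ is the only limit for $d$-regular graphs that is supported in $[-R,R]$. Our main result is that the graphs exist nonetheless.

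\begin{thm}\label{thm:main}
For every sufficiently large $d$ there are connected graphs $G_n$ of maximum degree at most $d$ such that $\nu_{G_n}\to\semi_{d-1}$.
\end{thm}

\begin{cor}\label{cor:weights}
For every sufficiently large $d$ there is a sequence of $d$-regular graphs with edge weights in $\{0,1\}$ whose weighted spectral measures converge to $\semi_{d-1}$.
\end{cor}

We deduce both from a more precise statement. Put
\[
p_d\ =\ \frac{(d-2)^2}{d(d-1)}\ =\ 1-\frac3d+O\left(\frac1{d^2}\right).
\]

\begin{thm}\label{thm:precise}
There are absolute constants $d_0$ and $C_0$ with the following property. Let $d\ge d_0$, let $g$ be an even probability density supported in $[-R,R]$ with $\|g-\semi_q\|\le d^{-3}$, and let $0\le p\le p_d-C_0/d^2$. Then
\begin{equation}\label{eq:mixture}
g\ =\ p\,\kappa_q+(1-p)\,\nu,
\end{equation}
where $\nu$ is a limit of spectral measures of graphs of maximum degree at most $d$. If $g=\semi_q$ and $p_d<p\le 1$, then \eqref{eq:mixture} holds for no probability measure $\nu$.
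\end{thm}

Thus Kesten's law becomes Wigner's when we add to a random $d$-regular graph suitable components holding a proportion $3/d+O(1/d^2)$ of all vertices, and the constant $3$ cannot be lowered. Moreover, the semi-circle is an interior point, in the H\"older norm, of the set of attainable even densities on $[-R,R]$. Evenness cannot be dropped, since odd moments count walks and are never negative.

The inverse spectral results for graphs that we know of prescribe features of the spectrum rather than the entire measure. Salez \cite{Sal} realizes every totally real algebraic integer as an eigenvalue of a tree. Shearer \cite{Sh} and Alon and Wei \cite{AW} prescribe limits of extreme eigenvalues, and Koll\'ar and Sarnak \cite{KS} prescribe gaps. For restrictions on limiting measures, see \cite{ATV,Lu,Th}. The closest realization theorem for whole measures is due to Smith \cite{Sm}, who characterizes the limiting distributions of conjugates of totally real algebraic integers, under mild conditions on the ambient compact set. His theorem produces polynomials, which need not be characteristic polynomials of graphs. We know of no earlier sequence of bounded degree graphs with a semi-circular limit.

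Our argument runs as follows. The limiting measures form a closed convex set, so it suffices to show that a continuous function $f$ with $\operatorname{Tr}f(\bA_G)\ge0$ for all graphs of maximum degree at most $d$ has $\pf{\semi_q}\ge0$. A similar duality underlies \cite{Sm}. The semi-circle is a positive combination of $\kappa_2,\dots,\kappa_q$ up to a small error, but that error has a square root singularity at every point $\pm2\sqrt m$, and $f$ might oscillate in step with it. In \S\ref{sec:prelim} we build graphs whose spectral densities have narrow peaks at arbitrary real locations. In \S\ref{sec:semicircle} we use them to rule out such oscillation.

We have not computed $d_0$. We also do not treat non-integer variances. The graphs of Theorem \ref{thm:main} are not required to be regular, and those of Corollary \ref{cor:weights} may have many short cycles. We do not know whether unweighted \emph{regular} graphs of fixed degree can have a semi-circular limit.

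\section{Combinatorial Preliminaries}\label{sec:prelim}

In this section we construct the graphs on which $f$ will be tested. Let $\cG_D$ be the set of non-negative multiples of limits of measures $\nu_G$, where $G$ has maximum degree at most $D$. Define $\cZ_L$ in the same way from symmetric integer matrices of operator norm at most $L$. Taking direct sums shows that both are weakly closed convex cones.

By the Hahn--Banach theorem, a finite signed measure $\nu$ on $[-D,D]$ lies in $\cG_D$ if and only if $\pf{\nu}\ge0$ for every continuous $f$ that is \emph{non-negative on $\cG_D$}, meaning that $\pf{\mu}\ge0$ for all $\mu\in\cG_D$. The same holds for $\cZ_L$. The spectral measure of the bipartite double cover of $G$ is the even part of $\nu_G$. Hence, to decide whether an even measure lies in $\cG_D$, it suffices to consider even $f$.

Cartesian products of graphs correspond to convolutions of spectral measures. Taking the product with a complete graph on $s+1$ vertices gives
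\begin{equation}\label{eq:clique}
\nu\in\cG_D\quad\Longrightarrow\quad\nu*(\delta_s+s\delta_{-1})\in\cG_{D+s}\qquad(s=0,1,2,\dots).
\end{equation}

Let $V$ denote the adjacency matrix of the product of $16$ cycles, whose common length will tend to infinity. The eigenvalues of $V/32$ lie in $[-1,1]$. Their limiting density $\psi$ is that of $\frac1{16}\sum_{i=1}^{16}\cos\vartheta_i$, with independent uniform angles $\vartheta_i$. Its Fourier transform is $O(|\xi|^{-8})$, so $\psi\in C^6(\R)$. Also $\psi$ is even, and positive on $(-1,1)$.

Before going further, we show why two simpler approaches fail. This lemma is not used later.

\begin{lem}[Two Obstructions]\label{lem:obstructions}
A centered semi-circle law is neither
\begin{enumerate}
\item the limiting spectral measure of random $d$-regular graphs, $d\ge2$, with independent, identically distributed weights having finite moments; nor
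\item the spectral measure at the identity of a Cayley graph of a finitely generated group.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), scale the weight $W$ so that $\E W^2=1$. The moments of order $4$, $6$ and $8$ of the limit must be $2d^2$, $5d^3$ and $14d^4$. By the moment formulas in \cite[\S2]{GKMN}, the first two conditions force $\E W^4=2$ and $\E W^6=5$, and the eighth moment is then $d\,\E W^8+d(d-1)(14d^2+14d+16)$. Thus $\E W^8=16-2d$. This gives $\E(W^4-3W^2+1)^2=3-2d<0$, which is absurd.

For (2), let the degree be $D$ and let $\ell$ be a large prime. We use the classical rotation proof of Fermat's little theorem. The moment of order $2\ell$ counts the $\ell$-tuples of pairs of generators whose total product is the identity. Cyclic rotation permutes these tuples. The fixed ones come from pairs $(a,b)$ with $(ab)^\ell=1$, which for large $\ell$ means $ab=1$. So the moment is congruent to $D$ modulo $\ell$. For the semi-circle of variance $D$ it is $\frac1{\ell+1}\binom{2\ell}{\ell}D^\ell\equiv2D$.
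\end{proof}

\subsection{Sums of bumps}

We will have little control over the exact shape of the peaks we construct. The next lemma shows that the shape does not matter.

\begin{defi}
Let $K\ge1$. A \emph{$K$-bump at $t$ of width $\eps$} is a function $\beta\ge0$ supported in $[t-\eps,t+\eps]$, with $\beta(t)=1$ and Lipschitz constant at most $K/\eps$.
\end{defi}

Such a function satisfies $\beta\le K$ and $\int\beta\le2K\eps$. Given $K$, we put $\theta=1-1/(24K^2)$ and fix $\eta=\eta(K)>0$ with $16^\eta\theta<1$.

\begin{lem}[Bump Expansion]\label{lem:bumps}
Let $I$ be a compact interval, let $0<\eps_0\le1$, and set $\eps_j=16^{-j}\eps_0$. For each $t\in I$ and $j\ge1$, let $\beta_{t,j}$ be a $K$-bump at $t$ of width $\eps_j$. Then every $g\ge0$ supported in $I$ with $\|g\|\le1$ has a uniformly convergent expansion
\begin{equation}\label{eq:expansion}
g\ =\ \frac1{12K^2}\sum_{j\ge1}\theta^{j-1}\sum_{t\in\cT_j}\beta_{t,j},
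\end{equation}
where $|\cT_j|\le K|I|/\eps_j$ and $[t-\eps_j,t+\eps_j]\subset I$ for all $t\in\cT_j$.
\end{lem}

\begin{proof}
Starting from $g_0=g$, we construct remainders satisfying
\[
0\le g_j\le\min(g,\theta^j),\qquad[g_j]\le\theta^j\eps_j^{-1/2}.
\]
Given $g_j$, write $\eps=\eps_{j+1}$. Over a distance $\eps$ the function $g_j$ changes by at most $\theta^j/4$. Let $\cT_{j+1}$ consist of the $t\in(\eps/K)\Z$ with $g_j(t)\ge\theta^j/2$. For these $t$ we have $g_j\ge\theta^j/4$ on $[t-\eps,t+\eps]$, which gives both claims about $\cT_{j+1}$. Put
\[
u=\frac{\theta^j}{12K^2}\sum_{t\in\cT_{j+1}}\beta_{t,j+1},\qquad g_{j+1}=g_j-u.
\]
Each point lies in at most $3K$ of the supports. Thus $0\le u\le\theta^j/4$, and $u$ has Lipschitz constant at most $\theta^j/(4\eps)$. It follows that $g_{j+1}\ge0$ and
\[
[g_{j+1}]\le\left(\tfrac14+\tfrac14\right)\theta^j\eps^{-1/2}\le\theta^{j+1}\eps^{-1/2}.
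\]
If $g_j(x)\ge3\theta^j/4$, then the grid point nearest to $x$ lies in $\cT_{j+1}$ and its bump is at least $1/2$ at $x$, so $g_{j+1}(x)\le\theta^{j+1}$. At all other points this bound holds because $\theta\ge3/4$.
\end{proof}

In our applications each bump with $j>j_0$ comes with an unwanted companion $\zeta_{t,j}$ satisfying $\|\zeta_{t,j}\|_{C^5}\le C\eps_j^{1-\eta}$. If the companions are summed with the coefficients in \eqref{eq:expansion}, the series converges in $C^5$ to a function $\zeta$ with
\begin{equation}\label{eq:companions}
\|\zeta\|_{C^5}\ \le\ C|I|\eps_0^{-\eta}\sum_{j>j_0}(16^\eta\theta)^j.
\end{equation}

\subsection{Paths with a movable eigenvalue}

For $\ba\in\R^n$, let $J(\ba)$ be the tridiagonal matrix with diagonal $\ba$ and ones beside the diagonal. Let $P_k$ be the characteristic polynomial of its upper left $k\times k$ block, with $P_0=1$, and put $F_k=P_k/P_{k-1}$. Then
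\begin{equation}\label{eq:recursion}
F_1=x-a_1,\qquad F_{k+1}=x-a_{k+1}-\frac1{F_k},\qquad F_{k+1}'=1+\frac{F_k'}{F_k^2}.
\end{equation}
The zeros of $P_{n-1}$ cut $\R$ into $n$ intervals, and on each of them $F_n$ increases from $-\infty$ to $\infty$. If $e_n$ is the last coordinate vector, the eigenvalues of $J(\ba+ve_n)$ are the solutions of $F_n(x)=v$. For $w>0$, the averaged counting measure
\[
\Phi_{\ba,w}\ =\ \int n\,\nu_{J(\ba+wve_n)}\,\psi(v)\,{\rm d}v
\]
therefore has the $C^6$ density
\begin{equation}\label{eq:density}
\Phi_{\ba,w}(x)\ =\ w^{-1}\psi(F_n(x)/w)\,F_n'(x).
\end{equation}
This is the familiar averaging over a rank one perturbation (see \cite{SW}). It can be carried out with the matrix $V$, since $\Phi_{\ba,w}/n$ is the limiting spectral measure of
\begin{equation}\label{eq:comb}
J(\ba)\otimes I+\frac w{32}\,e_ne_n^T\otimes V.
\end{equation}

We take $a_1$ large and the other $a_k$ small. The top eigenvector then decays exponentially along the path, so the top eigenvalue barely depends on $v$ and produces a narrow peak. The remaining eigenvalues are much more sensitive to $v$, and produce a much smoother density.

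\begin{lem}[Smoothness in the Band]\label{lem:band}
For each $\eta>0$ there is a $\delta\in(0,1/20)$ with the following property. Suppose $0<w\le\delta$, $|a_1|\le A$, and $|a_k|\le\delta$ for $k\ge2$. Then $\Phi_{\ba,w}$ and its first five derivatives are $O(2^{\eta n})$ on the \emph{band} $[-2-2\delta,2+2\delta]$, with a constant depending only on $\eta$, $w$ and $A$. For $|v|\le1$, the band contains all eigenvalues of $J(\ba+wve_n)$ if $|a_1|\le\delta$, and all except possibly the largest if $a_1\ge0$.
\end{lem}

\begin{proof}
The last sentence follows from interlacing and the fact that $J(0)$ has norm at most $2$.

Let $\mathbf T(z)=\left(\begin{smallmatrix}z&-1\\1&0\end{smallmatrix}\right)$, so that $(P_n,P_{n-1})^T$ is the first column of $\mathbf T(x-a_n)\cdots\mathbf T(x-a_1)$. For $z\in[-2,2]$ the entries of $\mathbf T(z)^\ell$ are, up to sign, Chebyshev polynomials bounded by $\ell+1$. Fix $\ell$ with $2(\ell+1)<2^{\eta\ell/24}$. By compactness there is a $\delta$ such that $\mathbf T(z_1)\cdots\mathbf T(z_\ell)$ has norm at most $2^{\eta\ell/24}$ whenever the complex numbers $z_i$ all lie within $4\delta$ of one point of $[-2,2]$.

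For complex $x$ within $3\delta$ of $[-2,2]$, the full product thus has norm at most $E=C2^{\eta n/24}$. So does its inverse, as the determinant is $1$. Hence
\[
E^{-1}\le(|P_n|^2+|P_{n-1}|^2)^{1/2}\le E.
\]
By Cauchy's estimates, the first six derivatives of $P_n$ and $P_{n-1}$ are $O(E)$ on the band. At points of the band where $|F_n|\le w$ we have $|P_{n-1}|\ge1/(2E)$, and so $F_n^{(j)}=O(E^{4j})$ for $1\le j\le6$. By \eqref{eq:density}, $\Phi_{\ba,w}$ and its first five derivatives are $O(E^{24})$.
\end{proof}

Next we position the peak, using diagonal entries from a fixed lattice. The greedy choice below follows an idea of Shearer \cite{Sh}. For $t>2$ let $u_\infty(t)=(t-\sqrt{t^2-4})/2$, the smaller root of $u+1/u=t$.

\begin{lem}[Placing a Bump]\label{lem:peak}
For each $A\ge3$ there are $K$ and $w_0$, and for each $w\in(0,w_0]$ there is an $\eps_*>0$, with the following property. Let $0<h\le w/2$, $t\in[12/5,A]$ and $0<\eps\le\eps_*$. Then there are $n\le\log_2(1/\eps)$ and $\ba\in(h\Z)^n$ with
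\[
0\le t-u_\infty(t)-a_1\le h,\qquad|a_k|\le Kw\quad(k\ge2),
\]
such that the contribution of the largest eigenvalue to $\Phi_{\ba,w}$ is $\beta/\int\beta$, where $\beta$ is a $K$-bump at $t$ of width $\eps$. For all $|v|\le1$ the largest eigenvalue of $J(\ba+wve_n)$ lies in $[t-\eps,t+\eps]$.
\end{lem}

\begin{proof}
Throughout, $w$ is small in terms of $A$. Put $u_0=0$ and $u_{i+1}=1/(t-u_i)$. We have $u_\infty<3/5$, and the map $u\mapsto1/(t-u)$ has derivative at most $1/2$ on $[0,u_\infty]$. Thus $1/A\le u_i\le u_\infty$ for $i\ge1$, and $u_\infty-u_i\le2^{-i}$. Let $i_0=\lceil\log_2(1/w)\rceil$, and redefine $u_i=u_\infty$ for $i\ge i_0$. We still have $t-1/u_{i+1}-u_i=O_A(w)$ for all $i\ge0$.

Given $n>i_0$, choose $a_1,\dots,a_n\in h\Z$ successively so that
\[
u_{n-k}\le F_k(t)<u_{n-k}+h\qquad(1\le k\le n).
\]
By \eqref{eq:recursion} there is exactly one such choice, and it obeys the stated bounds on $\ba$. Since $F_k(t)>0$ for $k<n$, Sylvester's criterion shows that $t$ lies to the right of all zeros of $P_{n-1}$. Let $I$ be the interval to the right of these zeros on which $|F_n|\le w$. This is the range of the largest eigenvalue. It contains $t$, because $0\le F_n(t)\le w/2$, and it has length at most $2w$, because $F_n'\ge1$.

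For $x\in I$ we have $x-a_{k+1}\ge2.3$. Running \eqref{eq:recursion} backwards from $|F_n|\le w$ gives $0<F_k\le3/5$ on $I$ for all $k<n$. Set $D_k=|F_k''|/(F_k')^2$. Differentiating \eqref{eq:recursion} and using $F_{k+1}'\ge F_k'/F_k^2$, we find
\[
D_1=0,\qquad D_{k+1}\le F_k^2D_k+2F_k,
\]
so that $D_n\le2$ on $I$. Thus $\log F_n'$ varies by at most $4w$ on $I$, and $F_n'$ stays within a factor $2$ of $\Gamma=F_n'(t)$. In particular $|I|\le4w/\Gamma$. Let $\beta$ be the restriction of \eqref{eq:density} to $I$, divided by its value at $t$. As $\psi$ is bounded below on $[0,1/2]$, the Lipschitz constant of $\beta$ is $O(\Gamma/w)$.

It remains to choose $n$. Let $\Pi_n=\prod_{k<n}F_k(t)^{-2}$, formed with the entries chosen for length $n$. From \eqref{eq:recursion} and $F_k(t)\le3/5$ we get $2^{n-1}\le\Pi_n\le\Gamma\le2\Pi_n$. The first $n-i_0$ factors of $\Pi_n$ and $\Pi_{n+1}$ coincide. The last $i_0-1$ factors of each come from numbers in $[u_i,u_i(1+Ah)]$, for $1\le i<i_0$. Since $wi_0$ is small,
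\[
\Pi_{n+1}/\Pi_n\le A^2(1+Ah)^{2i_0}\le2A^2.
\]
Also $\Pi_{i_0+1}\le A^{2i_0}$. Put $\eps_*=wA^{-2i_0}$, and take the least $n>i_0$ with $\Pi_n\ge4w/\eps$. Then $n>i_0+1$ and $4w/\eps\le\Gamma\le16A^2w/\eps$. So $I\subset[t-\eps,t+\eps]$, and $\beta$ is a $K$-bump of width $\eps$ with $K$ depending only on $A$. Finally, $2^n\le4\Pi_{n-1}<16w/\eps\le1/\eps$.
\end{proof}

It is essential that $K$ does not depend on $w$. We may therefore choose $\eta=\eta(K)$, then $\delta$ from Lemma \ref{lem:band}, and then $w\le\min(w_0,\delta/K)$. With these choices the two lemmas give
\begin{equation}\label{eq:gadget}
\Big(\int\beta\Big)\Phi_{\ba,w}=\beta+\zeta,\qquad
\operatorname{supp}\zeta\subset[-2.1,2.1],\qquad
\|\zeta\|_{C^5}\le C\eps^{1-\eta},
\end{equation}
where $C$ is independent of $h$, $t$ and $\eps$. The same holds if $K$ is first replaced by a larger constant.

\subsection{Realizing densities}

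We apply \eqref{eq:gadget} twice. For integer matrices, the companions can be eliminated altogether.

\begin{lem}[Integer Weights]\label{lem:integer}
For each $c\in(0,1)$ there is an $L_0$ with the following property. If $L\ge L_0$, and $g\ge0$ is supported in $[-1,1]$ with $0<\|g\|<\infty$ and $\max g\ge c\|g\|$, then $g(\cdot/L)\in\cZ_L$.
\end{lem}

\begin{proof}
We may assume $\|g\|=1$. Choose $x_0$ with $g(x_0)\ge c$ and put $r=c^2/4$. Then $g\ge c/2$ on $I_0=[x_0-r,x_0+r]$, so $I_0\subset[-1,1]$. Let $\cZ$ be the cone defined like $\cZ_L$ from symmetric matrices of norm at most $1$ with entries in $L^{-1}\Z$. We must show that $g\in\cZ$. We use two kinds of bumps at $t\in[-1,1]$ of width $\eps$. In both cases the matrices have norm at most $1$ whenever $[t-\eps,t+\eps]\subset[-1,1]$.

\emph{Wide bumps.} If $L\eps\ge128$, choose $t'\in L^{-1}\Z$ within $\eps/8$ of $t$, and $\eps'\in32L^{-1}\Z$ with $\eps/4\le\eps'\le\eps/2$. The matrices $t'I+\eps'V/32$ have limiting density proportional to $\psi((x-t')/\eps')$. This is a multiple of a $K_1$-bump at $t$ of width $\eps$, where $K_1$ is absolute.

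\emph{Narrow bumps.} Take $A=20/r$ in Lemma \ref{lem:peak}, enlarge $K$ so that $K\ge K_1$, and fix $w$ as in \eqref{eq:gadget} with $1/w$ an integer. For large $L$ we can choose
\[
b\in\frac{32}{wL}\Z\cap\left[\frac r{10},\frac r8\right],\qquad
z\in L^{-1}\Z\quad\text{with}\quad\left|z-x_0+\frac r2\right|\le\frac r{10}.
\]
Then $[z-2.1b,z+2.1b]\subset I_0$, and $(t-z)/b\in[3,A]$ for $t\in[x_0,1]$. Apply Lemma \ref{lem:peak} at the point $(t-z)/b$, with width $\eps/b$ and $h=1/(Lb)$. If we multiply \eqref{eq:comb} by $b$ and add $zI$, all entries lie in $L^{-1}\Z$. For $\eps\le r\eps_*/10$, \eqref{eq:gadget} thus gives a $K$-bump at $t$ of width $\eps$, plus a companion supported in $I_0$ with $C^5$ norm $O_c(\eps^{1-\eta})$. For $t<x_0$ we use the mirror image of this construction.

Now apply Lemma \ref{lem:bumps} with $\eps_0=1$, using wide bumps for $j\le j_0$ and narrow ones for $j>j_0$. We choose $j_0$, and then $L_0$, large in terms of $c$. By \eqref{eq:companions}, for every $g_1\ge0$ supported in $[-1,1]$ with $\|g_1\|\le1$ there is a $\zeta$ supported in $I_0$ with $\|\zeta\|\le c/4$ and $g_1+\zeta\in\cZ$.

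Let $f$ be continuous and non-negative on $\cZ$. Let $N<\infty$ be the supremum of $\pf{u}$ over $u$ supported in $I_0$ with $\|u\|\le1$. For any such $u$ we may take $g_1=\frac12(g-\frac c2u)$, and we obtain
\[
\pf{g}\ \ge\ \tfrac c2\pf{u}-\tfrac c2N.
\]
Taking the supremum over $u$ gives $\pf{g}\ge0$. Hence $g\in\cZ$.
\end{proof}

For unweighted graphs a companion remains. What matters is that it is smooth and lies entirely \emph{below} the prescribed part of the spectrum. This will let us work right up to the endpoint $R$.

\begin{lem}[Prescribing the Top of the Spectrum]\label{lem:top}
There are absolute constants $t_0,D_0\in\mathbb N$ and $C$ with the following property. For every $g\ge0$ supported in $[t_0,t_0+2]$ with $\|g\|\le1$, there is a $\zeta$ supported in $[-t_0,t_0]$ with $\|\zeta\|_{C^5}\le C$ and $g+\zeta\in\cG_{D_0}$.
\end{lem}

\begin{proof}
Take $K$ from Lemma \ref{lem:peak} with $A=3$, let $\eta=\eta(K)$, take $\delta$ from Lemma \ref{lem:band}, and put $k_0=\lceil32K\rceil$. Let $\ell$ be a fixed integer that is large in terms of these constants, and let $Q=\mathbb F_2^\ell\times\mathbb F_2^\ell$. For $S\subset Q\setminus\{0\}$, write $\bA_S$ for the adjacency matrix of the Cayley graph of $Q$ with connection set $S$. Each character $\chi$ of $Q$ is an eigenvector of $\bA_S$, with eigenvalue $\widehat S(\chi)=\sum_{x\in S}\chi(x)$. The set $B=\{(x,y):x\cdot y=1\}$ is the standard Hadamard difference set, and it satisfies
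\[
b:=|B|=(4^\ell-2^\ell)/2,\qquad\widehat B(\chi)=\pm2^{\ell-1}\quad(\chi\ne1).
\]
Set
\[
h=\frac1b,\qquad w=\frac{32}b,\qquad a=\frac{4^\ell-1}b=2+2^{1-\ell},\qquad t_*=a+\frac1a,\qquad t_0=\lfloor bt_*\rfloor-2.
\]

Given $x\in[t_0,t_0+2]$ and a small $\eps$, let $\ba$ be given by Lemma \ref{lem:peak} at $t=(x-k_0)/b$ with width $\eps/b$. This is permitted, since $t$ is close to $5/2$. The function $t-u_\infty(t)$ equals $a$ at $t_*$ and has derivative between $1$ and $2$ on $[12/5,3]$. Since $k_0\le b(t_*-t)\le k_0+3$, we get
\[
4^\ell-k_0-8\le k_0+ba_1\le4^\ell-1,\qquad0\le k_0+ba_k\le2k_0\quad(k\ge2).
\]
We can therefore choose sets $S_k\subset Q\setminus\{0\}$ with $|S_k|=k_0+ba_k$. The complement of $S_1$ is small, as are the other $S_k$. Thus $|\widehat S_k(\chi)|\le2k_0+8$ for all $k$ and all $\chi\ne1$.

Consider the graph with adjacency matrix
\[
\sum_{k=1}^ne_ke_k^T\otimes\bA_{S_k}\otimes I\ +\ J(0)\otimes\bA_B\otimes I\ +\ e_ne_n^T\otimes I\otimes V.
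\]
It is simple, and its degrees are at most $D_0=2\cdot4^\ell+32$. Decompose the matrix according to the characters $\chi$ and the eigenvalues $32v$ of $V$. There are two cases.
\begin{itemize}
\item For $\chi=1$ the block is $k_0I+bJ(\ba+wve_n)$, to which \eqref{eq:gadget} applies.
\item For $\chi\ne1$ the block is $\widehat B(\chi)J(\ba^\chi\pm2^{6-\ell}ve_n)$, where $a^\chi_k=\widehat S_k(\chi)/\widehat B(\chi)$. As $\ell$ is large, $2^{6-\ell}$ and all the $|a_k^\chi|$ are at most $\delta$. By Lemma \ref{lem:band}, the averaged counting measure has $C^5$ norm $O(\eps^{-\eta})$ and is supported in $[-2^{\ell+1},2^{\ell+1}]$.
\end{itemize}
Hence a multiple of the limiting spectral measure is a $K$-bump at $x$ of width $\eps$, plus a companion of $C^5$ norm $O(\eps^{1-\eta})$. Since $t_0/b$ is close to $5/2$, the companion is supported in $[-t_0,t_0]$. Lemma \ref{lem:bumps} with a small absolute $\eps_0$, together with \eqref{eq:companions} for $j_0=0$, completes the proof.
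\end{proof}

\subsection{Removing the weights}

The spectrum of a signed graph is part of the spectrum of an unweighted double cover \cite{BL}. We use a similar lift for integer weights, and then smear out the unwanted part of the spectrum over a distance comparable to $R$. For finite measures $\nu$ and $\mu$, let $\nu\odot\mu$ be the image of $\nu\times\mu$ under multiplication.

\begin{lem}[Removing the Weights]\label{lem:transfer}
Fix $L\ge1$, put $c=1/(24L^2)$, and let $q$ be large. Let $\nu\in\cZ_L$ be a probability measure. Let $\mu$ be either $\delta_1$ or a probability measure in $\cG_{cq}$ supported in $[-cR,cR]$. Then $\nu\odot\mu+\xi\in\cG_{q/2}$ for some function $\xi$ with
\[
\operatorname{supp}\xi\subset[-R/4,R/4],\qquad|\xi^{(j)}|\le C_LR^{-1-j}\quad(0\le j\le10).
\]
\end{lem}

\begin{proof}
Fix a power of two $N\ge8L+8$, and let $\chi_0(x)=(-1)^x$ on $\Z/N\Z$. We use the notation $\bA_S$ and $\widehat S$ as before. For each integer $a$ with $|a|\le L$ there is a symmetric set $E_a\subset\Z/N\Z\setminus\{0\}$ with $\widehat E_a(\chi_0)=a$ and $|E_a|\le3a^2$. Indeed, a pair $\{x,-x\}$ of distinct residues contributes $2$ or $-2$ according to its parity, and the residue $N/2$ contributes $1$.

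Let $M$ be a symmetric integer matrix of norm at most $L$. Replacing each entry $a$ by the block $\bA_{E_a}$ gives the adjacency matrix $\widetilde M$ of a graph of maximum degree at most $3L^2$. The characters split $\widetilde M$ into real symmetric blocks $M_\chi$ of norm at most $3L^2$, and $M_{\chi_0}=M$.

Let $S=\{\pm1,\pm2\}$. For $\chi(x)=e^{i\vartheta x}$ we have $\widehat S(\chi)=4\cos(\vartheta/2)\cos(3\vartheta/2)$. Since $3\nmid N$, this vanishes exactly when $\chi=\chi_0$.

Let $k=\lfloor10^{-6}q\rfloor$, and let $U$ run through graphs of degree $12(k+1)$ whose spectral measures tend to the $12$-fold convolution $\kappa_k^{*12}$. The density $\kappa_k$ is unimodal with maximum $O(1/R)$, so its Fourier transform at $z$ is $O(1/(R|z|))$. Hence the $j$th derivative of $\kappa_k^{*12}$ is $O(R^{-1-j})$ for $j\le10$. Its support lies in $[-R/32,R/32]$.

Let $H$ run through adjacency matrices realizing $\mu$, with $H=(1)$ if $\mu=\delta_1$. Then
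\[
\widetilde M\otimes H\otimes I\ +\ (I\otimes\bA_S)\otimes I\otimes\bA_U
\]
is the adjacency matrix of a simple graph of maximum degree at most $3L^2cq+48(k+1)\le q/2$. Let $\nu_M\to\nu$, along a subsequence on which every $\nu_{M_\chi}$ has a limit $\nu_\chi$. Then $N$ times the limiting spectral measure is a sum over characters. The term $\chi_0$ is $\nu\odot\mu$. Every other term is the convolution of $\nu_\chi\odot\mu$, which is supported in $[-R/8,R/8]$, with the dilate of $\kappa_k^{*12}$ by $\widehat S(\chi)$. As $0<|\widehat S(\chi)|\le4$ and $N$ depends only on $L$, the sum $\xi$ of these terms is as claimed.
\end{proof}

Our last construction multiplies a spectrum by an integer. It is based on the well-known spectrum of the biregular tree (see \cite{GM}).

\begin{lem}[A Large Atom]\label{lem:atom}
For integers $t\ge1$ and $s\ge16t$, the cone $\cG_{st}$ contains a probability measure $(1-t/s)\delta_{-t}+\mu'$, where $\mu'\ge0$ is supported in $[s/4,2s]$.
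\end{lem}

\begin{proof}
Take bipartite graphs of girth tending to infinity, with $n$ ``points'' of degree $t$ and $nt/s$ ``blocks'' of degree $s$. Suitable finite covers of a complete bipartite graph will do, since free groups are residually finite. Let $W$ be the point-block incidence matrix. Then $WW^T-tI$ is the adjacency matrix of a graph of degree $t(s-1)$. Its eigenvalues are $-t$, repeated $n(1-t/s)$ times, and those of $W^TW-tI$.

The spectral measure of $W^TW$ converges to that of the same operator on the biregular tree, rooted at a block. On the tree write $W=W_1+W_2$, where $W_1$ sends a block to the sum of its children and $W_2$ sends it to its parent. The columns of $W_1$ are orthogonal, of length $\sqrt{s-1}$ or $\sqrt s$, and $W_2$ has norm at most $\sqrt t$. So the spectrum of $W^TW-tI$ on the tree lies in $[s-1-2\sqrt{st},\,s+2\sqrt{st}]\subset[s/4,2s]$.
\end{proof}

\section{The semi-circle}\label{sec:semicircle}

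We now prove our main results. Throughout this section $d$ is large, and $f$ is an even continuous function that is non-negative on $\cG_d$. Constants $C$, and implied constants, are independent of $d$ and $f$. In an identity between functions, $O(a)$ denotes a function supported in $[-R,R]$ whose norm $\|\cdot\|$ is at most $Ca$.

For real $m\ge0$ put $\sigma_m(x)=\sqrt{(m-x^2/4)_+}$, so that $\sigma_q=\pi q\,\semi_q$. We measure the size of $f$ by three finite quantities.
\begin{itemize}
\item $X$ is the supremum of $|\pf{u}|$ over all $u$ supported in $[-R,R]$ with $\|u\|\le1$.
\item $\Lambda=\sum_{m=1}^q|\pf{\sigma_m}|$.
\item $Y=\Lambda+R^{1/2}X$.
\end{itemize}
Expanding the semi-circle in Kesten's measures will give a main term of size $\Lambda$ and an error of size $R^{1/2}X$. The graphs of \S\ref{sec:prelim} will then bound $X$.

\subsection{Expanding in Kesten's measures}

We often use the variable $y=x^2/4$. If $g(x)=G(x^2/4)$ and $G$ vanishes on $[m,\infty)$, then $[g]\le m^{1/4}[G]$, where $[G]$ is taken over $[0,\infty)$. In particular $\|\sigma_m\|\le m^{1/2}$ for $m\ge1$.

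\begin{lem}[Quadrature]\label{lem:quadrature}
Let $1\le m\le q$ be an integer, and let $b\in C^3[0,m]$ satisfy $|b^{(j)}|\le m^{-j/2}$ for $0\le j\le3$. Then
\[
\int_0^mb(k)\sigma_k\,{\rm d}k\ =\ \sum_{k=1}^{m-1}b(k)\sigma_k+\frac12b(m)\sigma_m+O(m^{1/4}).
\]
\end{lem}

\begin{proof}
Let $Z_1(k)=k-\lfloor k\rfloor-1/2$, and let $Z_2$ and $Z_3$ be its successive periodic primitives of mean zero. Let $E(y)$ be the sum minus the integral. Euler's summation formula and an integration by parts give, for $0\le y\le m$,
\[
E(y)=\int_y^mZ_1(k)\,\frac{\partial}{\partial k}\Big(b(k)\sqrt{k-y}\Big)\,{\rm d}k
=\frac12\int_y^m\frac{\omega(k)}{\sqrt{k-y}}\,{\rm d}k,
\]
where $\omega(k)=Z_1(k)b(k)+\int_k^mZ_1b'$. Now
\[
\int_k^mZ_1b'=\big(Z_2b'-Z_3b''\big)\Big|_k^m+\int_k^mZ_3b'''=O(m^{-1/2}).
\]
Thus $\omega$ is bounded. Integrating $Z_1b$ by parts shows also that the integral of $\omega$ over any interval of length $u$ is $O(1+um^{-1/2})$.

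The range $k\le y+1$ contributes $O(1)$ to $E(y)$. After an integration by parts, the remaining range contributes
\[
O\Big(1+\int_1^m(1+um^{-1/2})u^{-3/2}\,{\rm d}u\Big)=O(1).
\]
Moreover $[E]=O(1)$, because the kernels $(k-y)^{-1/2}1_{k>y}$ and $(k-y')^{-1/2}1_{k>y'}$ differ by $4|y-y'|^{1/2}$ in $L^1(\R)$. Returning to the variable $x$ costs a factor $m^{1/4}$.
\end{proof}

For integers $2\le m\le q$ define
\begin{equation}\label{eq:tau}
\tau_m:=\frac{\pi(m-1)^2}{m+1}\kappa_m=\sigma_m-\frac4{(m-1)^2}\rho_m,
\qquad\text{where}\quad
\rho_m:=\frac{\sigma_m^3}{1+4\sigma_m^2/(m-1)^2}.
\end{equation}
The identity follows from $(m+1)^2-x^2=(m-1)^2+4\sigma_m^2$ on the support of $\sigma_m$. By Theorem \ref{thm:mckay}, $\pf{\tau_m}\ge0$.

\begin{lem}[The Main Term]\label{lem:mainterm}
We have $\sigma_q=\tau_q+O(R^{-1})$ and
\[
\pf{\rho_q}\ \ge\ \tfrac12\Lambda-CR^{1/2}X.
\]
\end{lem}

\begin{proof}
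Regard $\rho_m$ and $\rho_m-\sigma_m^3$ as functions of $\sigma_m\in[0,\sqrt m]$. They vanish at $0$, and their derivatives are bounded by $Cm$ and $C$ respectively. Hence
\[
\sigma_m=\tau_m+O(m^{-1/2}),\qquad\rho_m=\sigma_m^3+O(m^{1/2}).
\]
Since $\int_0^m\sigma_k\,{\rm d}k=\frac23\sigma_m^3$, these estimates and Lemma \ref{lem:quadrature} give $\rho_m=\frac32\sum_{k=2}^m\tau_k+O(m^{1/2})$. Substituting in \eqref{eq:tau} yields
\[
\sigma_m\ =\ \tau_m+\frac6{(m-1)^2}\sum_{k=2}^m\tau_k+O(m^{-3/2}).
\]
Therefore
\begin{equation}\label{eq:almostpositive}
\pf{\sigma_m}\ \ge\ -Cm^{-3/2}X\qquad(1\le m\le q),
\end{equation}
the case $m=1$ being trivial.

For $m=q$ we keep one more term. As $\int_0^q(q-k)\sigma_k\,{\rm d}k=\frac4{15}\sigma_q^5$,
\[
\rho_q=\sigma_q^3-\frac{4\sigma_q^5}{(q-1)^2}+O(R^{-1})
=\int_0^q\left(\frac32-\frac{15(q-k)}{(q-1)^2}\right)\sigma_k\,{\rm d}k+O(R^{-1}).
\]
By Lemma \ref{lem:quadrature}, $\rho_q=\sum_{k=1}^qb_k\sigma_k+O(R^{1/2})$ with $1/2\le b_k\le3/2$. By \eqref{eq:almostpositive} we have $b_k\pf{\sigma_k}\ge\frac12|\pf{\sigma_k}|-Ck^{-3/2}X$. Summing over $k$ completes the proof.
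\end{proof}

\begin{lem}[Smooth Test Functions]\label{lem:smooth}
\
\begin{enumerate}
\item If $g\in C^{10}(\R)$ is supported in $[-R,R]$ and $|g^{(j)}|\le R^{-j}$ for $0\le j\le10$, then $|\pf{g}|\le CR^{-3}Y$.
\item If $g\in C^5(\R)$ is supported in $[R/8,R]$ and $\|g\|_{C^5}\le1$, then $|\pf{g}|\le CR^{-3/2}Y$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $f$ is even, we may replace $g$ by its even part and write $g(x)=G(x^2/4)$. Then $G$ vanishes on $[q,\infty)$, and $|G^{(j)}|\le C\ell^{-j}$ for $j\le5$, where $\ell=q$ in case (1) and $\ell=\sqrt q$ in case (2). In case (2) this is the chain rule. In case (1) it follows by applying five times the identity $g'(x)/x=\int_0^1g''(ux)\,{\rm d}u$, which is valid for even functions.

Abel's inversion formula gives
\[
g=\int_0^qb(k)\sigma_k\,{\rm d}k,\qquad b(k)=\frac2\pi\int_0^\infty G''(k+u)\,u^{-1/2}\,{\rm d}u.
\]
Splitting the last integral at $u=\ell$ and integrating by parts once in the range $u\ge\ell$, we find $|b^{(j)}|\le C\ell^{-3/2-j}\le C\ell^{-3/2}q^{-j/2}$ for $j\le3$. Lemma \ref{lem:quadrature} now gives $|\pf{g}|\le C\ell^{-3/2}(\Lambda+R^{1/2}X)$.
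\end{proof}

\subsection{Rough test functions}

We bound $\pf{u}$ for H\"older functions $u$ in three stages, moving outward from the origin. Fix a smooth even function $\phi$ that is non-increasing on $[0,\infty)$, equal to $1$ on $[-1/4,1/4]$, and supported in $[-1/2,1/2]$. Let $\Delta(x)=(1-|x|)_+$.

\begin{lem}[Near the Origin]\label{lem:origin}
Fix $L'\ge1$, and let $d$ be large in terms of $L'$. If $u$ is supported in $[-L',L']$, then $|\pf{u}|\le C_{L'}R^{-3}Y\|u\|$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:integer} we can fix $L\ge4L'$ such that $\cZ_L$ contains the function
\[
\omega=\phi(\cdot/(2L))-\phi(\cdot/L),
\]
as well as $\phi(\cdot/L)\pm u$ for every $u$ supported in $[-L',L']$ with $\|u\|\le\frac12L^{-1/2}$. We may assume that $u$ obeys this bound. Lemma \ref{lem:transfer} with $\mu=\delta_1$ and Lemma \ref{lem:smooth}(1) give
\begin{equation}\label{eq:origin}
|\pf{u}|\ \le\ \pf{\phi(\cdot/L)}+CR^{-4}Y.
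\end{equation}

It remains to bound $\pf{\phi(\cdot/L)}$ from above. Let $s=\lfloor cR/2\rfloor$, with $c$ as in Lemma \ref{lem:transfer}. For $1\le t\le s/16$, that lemma applies to the measure $\mu$ of Lemma \ref{lem:atom}. Since $\omega$ is even,
\[
\omega\odot\mu\ =\ \Big(1-\frac ts\Big)\frac1t\,\omega(\cdot/t)+\int\frac1z\,\omega(\cdot/z)\,{\rm d}\mu'(z).
\]
The last term is supported in $[-R,R]$. Its $j$th derivative is bounded by $CR^{-1-j}$ for $j\le10$, because $s/4\le z\le2s$. Applying Lemma \ref{lem:smooth}(1) to this term and to $\xi$, we get
\[
\pf{\omega(\cdot/t)}\ \ge\ -CtR^{-4}Y.
\]
Let $T$ be the largest power of two not exceeding $s/8$, and sum over $t=1,2,4,\dots,T/2$. The functions $\omega(\cdot/t)$ telescope to $\phi(\cdot/(LT))-\phi(\cdot/L)$. Since $LT$ is comparable to $R$, another use of Lemma \ref{lem:smooth}(1) gives
\[
\pf{\phi(\cdot/L)}\ \le\ \pf{\phi(\cdot/(LT))}+CR^{-3}Y\ \le\ CR^{-3}Y.
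\]
Together with \eqref{eq:origin}, this proves the lemma.
\end{proof}

Moving a density a distance $s$ by means of \eqref{eq:clique} leaves $s$ copies of it near the origin. Lemma \ref{lem:origin} lets us pay for those copies.

\begin{lem}[The Bulk]\label{lem:bulk}
If $u$ is supported in $[-R/5,R/5]$, then $|\pf{u}|\le CR^{-1}Y\|u\|$.
\end{lem}

\begin{proof}
By Lemma \ref{lem:integer}, we can fix an integer $L$ such that $\Delta(\cdot/L)(1+v)\in\cZ_L$ whenever $\|v\|\le\frac12L^{-1/2}$. We may assume $\|u\|\le\frac12L^{-1/2}$. For $s\in L\Z$ with $|s|\le R/2$, put
\[
g_s(x)=\Delta((x-s)/L)\,(1+u(x)).
\]
Suppose $s\ge0$. Then $g_s(\cdot+s)\in\cZ_L$, so Lemma \ref{lem:transfer} and \eqref{eq:clique} give
\[
\big(g_s(\cdot+s)+\xi\big)*(\delta_s+s\delta_{-1})\ \in\ \cG_d.
\]
We bound the two translates of $\xi$ by Lemma \ref{lem:smooth}(1), and the copies of $g_s$ near the origin by Lemma \ref{lem:origin}. The result is $\pf{g_s}\ge-CR^{-2}Y$. Since $f$ is even, the same holds for $s<0$.

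Multiply by $\phi(s/R)$ and sum over $s$. Let $\Theta$ be the piecewise linear function that agrees with $\phi(\cdot/R)$ on $L\Z$. As $\Theta=1$ on the support of $u$, we obtain
\[
\pf{\Theta+u}\ \ge\ -CR^{-1}Y.
\]
Now $\Theta=\phi(\cdot/R)+O(R^{-1})$, so $\pf{\Theta}\le CR^{-3}Y+CR^{-1}X\le CR^{-1}Y$. Thus $\pf{u}\ge-CR^{-1}Y$, and the same argument applies to $-u$.
\end{proof}

\begin{lem}[The Edge]\label{lem:edge}
If $u$ is supported in $[R/6,R]$ and $\|u\|\le1$, then
\[
|\pf{u}|\ \le\ R^{-1/2}\pf{\tau_q}+CR^{-1}Y.
\]
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{eq:onesided}
\pf{g}\ \ge\ -CR^{-1}Y\|g\|\qquad\text{for all $g\ge0$ supported in $[R/7,R]$.}
\end{equation}
Assume $\|g\|\le1/2$. Write $g=\sum_ig_i$, where $g_i=g\,\Delta(\cdot-i)$ and $i$ runs over the integers with $R/7-1<i<R+1$. Put $s_i=i-1-t_0$. Lemma \ref{lem:top} applies to $g_i(\cdot+s_i)$ and provides a companion $\zeta_i$. Since $D_0+s_i\le d$, \eqref{eq:clique} and Lemma \ref{lem:origin} give
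\[
\pf{g_i+\zeta_i(\cdot-s_i)}\ \ge\ -Cs_iR^{-3}Y\ \ge\ -CR^{-2}Y.
\]
The function $\zeta_i(\cdot-s_i)$ is supported in $[i-1-2t_0,\,i-1]\subset[R/8,R]$. These intervals have bounded overlap, so $\sum_i\zeta_i(\cdot-s_i)$ has bounded $C^5$ norm. Summing over $i$ and using Lemma \ref{lem:smooth}(2) proves \eqref{eq:onesided}.

Next we dominate $u$. Choose smooth functions $\phi_1,\phi_2:\R\to[0,1]$ with bounded $C^5$ norms, as follows. The function $\phi_1$ vanishes for $x\le R-2$ and equals $1$ for $x\ge R-1$. The function $\phi_2$ is supported in $[R/7,R]$ and equals $1$ on $[R/6,R-1]$. Put
\[
\Theta\ =\ \phi_2+2R^{-1/2}\phi_1\sigma_q.
\]
For $0\le x\le R$ we have $2R^{-1/2}\sigma_q(x)=\sqrt{(R-x)(1+x/R)}$, while $|u(x)|\le\min(1,\sqrt{R-x})$. Thus $|u|\le\Theta$ and $\|\Theta\|\le C$. Applying \eqref{eq:onesided} to $\Theta\pm u$ gives
\[
|\pf{u}|\ \le\ \pf{\Theta}+CR^{-1}Y.
\]

By Lemma \ref{lem:smooth}(2), $|\pf{\phi_2}|\le CR^{-3/2}Y$. For the other term of $\Theta$, write
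\[
\sigma_q(x)=\phi_1(|x|)\sigma_q(x)+\phi(x/R)\sigma_q(x)+\big(1-\phi(x/R)-\phi_1(|x|)\big)\sigma_q(x).
\]
After division by $CR$, the second summand satisfies the hypothesis of Lemma \ref{lem:smooth}(1), and the restriction of the third to $x>0$ satisfies that of Lemma \ref{lem:smooth}(2). Since $f$ is even,
\[
2\pf{\phi_1\sigma_q}\ \le\ \pf{\sigma_q}+CR^{-1/2}Y\ \le\ \pf{\tau_q}+CR^{-1/2}Y,
\]
where the last step uses Lemma \ref{lem:mainterm}. Hence $\pf{\Theta}\le R^{-1/2}\pf{\tau_q}+CR^{-1}Y$, as required.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{thm:precise}]
Any $u$ supported in $[-R,R]$ with $\|u\|\le1$ is a sum of three functions of bounded norm, supported in $[-R,-R/6]$, $[-R/5,R/5]$ and $[R/6,R]$. By Lemmas \ref{lem:bulk} and \ref{lem:edge} and the evenness of $f$,
\[
X\ \le\ CR^{-1}\Lambda+CR^{-1/2}X+CR^{-1/2}\pf{\tau_q}.
\]
Since $X$ is finite and $d$ is large, we may absorb the middle term. This gives
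\begin{equation}\label{eq:key}
R^{1/2}X\ \le\ CR^{-1/2}\Lambda+C\pf{\tau_q}.
\end{equation}

Let $g$ and $p$ be as in the theorem. We have $\tau_q=\pi q\,p_d\,\kappa_q$, so by \eqref{eq:tau}
\[
\Xi\ :=\ \frac{\pi q(q-1)^2}4\,(g-p\kappa_q)\ =\ a\tau_q+\rho_q+u,
\]
where
\[
a=\frac{(q-1)^2}4\Big(1-\frac p{p_d}\Big)\ge\frac{C_0}8,\qquad
\|u\|=\frac{\pi q(q-1)^2}4\|g-\semi_q\|\le1.
\]
Lemma \ref{lem:mainterm} and \eqref{eq:key} now yield
\[
\pf{\Xi}\ \ge\ a\pf{\tau_q}+\tfrac12\Lambda-CR^{1/2}X
\ \ge\ (a-C)\pf{\tau_q}+\big(\tfrac12-CR^{-1/2}\big)\Lambda.
\]
The constant $C$ is absolute and $\pf{\tau_q}\ge0$. So the right side is non-negative once $C_0$ and $d_0$ are large enough, whatever the choice of $f$. As $\Xi$ is even, duality gives $\Xi\in\cG_d$. Therefore $g-p\kappa_q$ lies in $\cG_d$. It has total mass $1-p$, which proves \eqref{eq:mixture}.

Finally, $\semi_q(x)/\kappa_q(x)\to p_d$ as $x\uparrow R$. If $p>p_d$, then $\semi_q-p\kappa_q$ is negative near $R$, and \eqref{eq:mixture} is impossible.
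\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:precise} with $p=0$ gives graphs $G_n$ of maximum degree at most $d$ with $\nu_{G_n}\to\semi_q$. Graphs of bounded size have only finitely many possible eigenvalues, and $\semi_q$ has no atoms. Hence components of any bounded size contain $o(|G_n|)$ vertices, and $G_n$ has $o(|G_n|)$ components.

In each component that contains a cycle, delete one edge of a cycle. Every component now has two vertices of degree less than $d$, or is a single vertex. We can therefore join the components in a chain without exceeding degree $d$. This changes the adjacency matrix by a matrix of rank $o(|G_n|)$, which by interlacing does not affect the limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weights}]
Take $2d$ disjoint copies of the graph $G_n$ from Theorem \ref{thm:main}, with weight $1$ on every edge. For each vertex $v$ of $G_n$, join its $2d$ copies by a $(d-\deg v)$-regular graph whose edges have weight $0$. The result is $d$-regular, and its weighted spectral measure is $\nu_{G_n}$.
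\end{proof}

\end{document}
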